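# Grassmannian Codebooks Are Asymptotically Capacity Achieving for MIMO Feedback with Many More Transmit than Receive Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a Rayleigh fading channel with $n$ transmit and $m$ receive antennas. Feedback selects one of $K$ input covariance matrices, each of trace at most $\rho$. Quantization on the Grassmann manifold describes only power on/off codebooks, whose codewords are multiples of projections. We bound what this restriction costs.

Fix $\rho$ and a range $0<b_0\le m^{-2}\ln K\le b_1$. If $n/m$ exceeds a threshold depending only on $\rho,b_0,b_1$, then a random Grassmannian codebook is within a constant of the best covariance codebook. The constant does not depend on the numbers of antennas. The gap is $O(1+\sqrt{\ln m})$ if all codewords must have the same rank. When $\rho$ is fixed and both $m$ and $n/m$ tend to infinity, we determine the capacity up to $o(m)$ at every feedback rate, and Grassmannian codebooks achieve it to this accuracy. The main tool is an exact extremal theorem for the input covariance. The threshold on $n/m$ is not explicit.

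## I. Introduction

The *Grassmann manifold* $\mathcal G_{n,k}(\mathbb C)$ consists of the $k$-dimensional subspaces of $\mathbb C^n$. It enters multi-antenna communication through the *power on/off strategy*. The receiver names a subspace, and the transmitter spreads its power $\rho$ evenly over it. The input covariance is then unitarily equivalent to
$$Q_k=\frac{\rho}{k}\,\mathrm{diag}(I_k,0).$$
We call such a matrix an *on/off covariance*.

The basic problem addressed here is whether a subspace is the right thing to feed back. Let the channel matrix $H\in\mathbb C^{m\times n}$ have i.i.d. $\mathcal{CN}(0,1)$ entries and be known to the receiver. With rates in nats, an input covariance $Q$ supports the rate
$$L(Q)=\ln\det(I+HQH^\dagger).$$
With $\log_2K$ feedback bits per channel use and a power constraint on each codeword, the capacity is [3]
$$\mathcal C=\max_{Q^{(1)},\dots,Q^{(K)}}\ \mathrm E\Big[\max_{i\le K}L(Q^{(i)})\Big],\qquad Q^{(i)}\succeq0,\quad \mathrm{tr}\,Q^{(i)}\le\rho. \tag{1}$$
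A general codebook may quantize power levels as well as directions. Problem (1) is not convex. With unlimited feedback its solution is water-filling, which is not an on/off strategy.

Several papers address special codebooks for (1). Rank one codebooks are related to line packings in [5]. Dai, Liu and Rider [1], [2] derive quantization bounds on Grassmann manifolds of arbitrary dimensions and use them to approximate the rate of the on/off strategy. The companion paper [4] gives evidence that this strategy is near optimal. It also notes that the optimal strategy is unknown and is sought numerically in [3]. Santipach and Honig [6] show that random codebooks are asymptotically optimal among rank one codebooks, and they approximate the performance at higher rank. None of these results gives a matching converse over all covariance codebooks.

A related question arises without feedback. Telatar [7] conjectured that an on/off covariance minimizes the outage probability. This is proved for $m=1$ in [8], and a counterexample with $m=n=2$ is given in [9]. The large deviations of $L(Q)$ for equal power are computed in [10].

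This paper proves a converse for (1), at fixed $\rho$ and large $n/m$.

- Theorem 1 concerns large systems and smoothly weighted upper tails of $L(Q)$. Every maximizing covariance is exactly on/off, unless all its eigenvalues are small compared with $1/m$.
- Theorems 2 and 3 show that random Grassmannian codebooks are within a constant of $\mathcal C$ when $\ln K$ is of order $m^2$, which is the normalization used in [1]. In this regime both $\mathcal C$ and the gain from feedback are of order $m$.
- Theorem 4 gives $\mathcal C$ up to $o(m)$ at every feedback rate as $m\to\infty$ and $n/m\to\infty$.

Some ingredients have earlier sources. First and second order optimality conditions are the starting point of [8]. Lemma 2 is a perturbed form of the differential equations for hypergeometric functions of matrix argument [11], and it is used like a loop equation in random matrix theory. The log-concavity of hive volumes, used in Lemma 1, is exploited in [14].

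## II. Extremal Covariances and the $\mathcal G_{n,k}(\mathbb C)$

In this section and the next, we condition on $W=HH^\dagger$. Then $H=W^{1/2}V$, where $V$ is uniform among $m\times n$ matrices with orthonormal rows, and $\mathrm P,\mathrm E$ refer to $V$. The norm $\|\cdot\|$ is the operator norm. We call $(m,n,W)$ *$\varepsilon$-regular* if
$$m\ge1/\varepsilon,\qquad n\ge m/\varepsilon,\qquad \|W/n-I\|\le\varepsilon .$$

**Theorem 1.** *For every $\rho>0$ and $\Gamma\ge1$ there is $\varepsilon>0$ with the following property. Let $(m,n,W)$ be $\varepsilon$-regular, let $m/\Gamma\le p\le n$ be an integer, and let $\Phi\in C^2(\mathbb R)$ satisfy*
$$m/\Gamma\le\Phi'\le\Gamma m,\qquad -\varepsilon m\le\Phi''\le0 .$$
*Suppose that $Q$ maximizes*
$$F(Q)=\ln\mathrm E\,e^{\Phi(L(Q))}$$
*subject to $Q\succeq0$, $\mathrm{tr}\,Q\le\rho$ and $\mathrm{rank}\,Q\le p$. Then either $Q$ is an on/off covariance, or $\|Q\|<1/(\Gamma m)$.*

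**Example 1.** The upper bound on $\Phi'$ cannot be removed. Fix a regular $W$ with distinct eigenvalues, take $\Phi(L)=sL$, and let $s\to\infty$. Then $F(Q)/s$ tends to the maximum of $L(Q)$ over $V$. The maximizers therefore approach water-filling, whose positive levels are distinct.

Theorem 1 gives the analogue of Telatar's conjecture for high moments. No large antenna ratio is needed here.

**Corollary 1.** *Fix $\rho$ and $\Gamma$, and let $m$ be sufficiently large. Let $p,s\in[m/\Gamma,\Gamma m]$, and let $G$ be $m\times p$ with i.i.d. $\mathcal{CN}(0,1)$ entries. Then $\mathrm E\det(I+GQG^\dagger)^s$ is maximized over $Q\succeq0$, $\mathrm{tr}\,Q\le\rho$ by equal power on a subset of the antennas.*

*Proof.* Apply Theorem 1 with $W=nI$, $\Phi(L)=sL$, and $\Gamma\max(1,1/\rho)$ in place of $\Gamma$. A maximizer has norm at least $\rho/p$, so it is on/off. As $n\to\infty$, the first $p$ columns of $\sqrt n\,V$ converge in law to $G$, with bounded moments of every order. The inequality $F(Q)\le\max_{k\le p}F(Q_k)$ passes to the limit. ∎

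The rest of this section proves Theorem 1. We vary one eigenvalue of a maximizer and show that its marginal value satisfies a quadratic equation. That equation leaves room for only one positive power level. The letters $C,c$ denote positive constants that do not depend on $m,n,W$.

### A. Two preliminary lemmas

Let $y=(y_1\ge\dots\ge y_m)$ be the spectrum of $nW^{-1}+nVQV^\dagger$. Then
$$L(Q)=\sum_l\ln y_l+\ln\det(W/n),$$
which is concave in $y$.

**Lemma 1.** *For $n>m$, $W\succ0$ and $Q\succeq0$, the law of $y$ is log-concave. Consequently, $\tau\mapsto\mathrm E\,g(y,\tau)$ is log-concave whenever $g$ is jointly log-concave.*

*Proof.* Suppose first that $Q$ and $W$ have simple spectra, and write $\Delta$ for the Vandermonde product. The spectra of the nested corners of a Haar conjugate of $nQ$ are uniform on the Gelfand–Tsetlin polytope [12]. Hence the spectrum $\xi$ of $nVQV^\dagger$ has density proportional to $\Delta(\xi)g_1(\xi)$. Here $g_1$ is the volume of the interlacing arrays between $\xi$ and the spectrum of $nQ$.

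The matrix $VQV^\dagger$ is unitarily invariant. By [13] and [14, Eq. (2.6)], the conditional density of $y$, on the hyperplane fixed by the trace, is a constant times $\Delta(y)g_2(\xi,y)/\Delta(\xi)$. Here $g_2$ is the volume of the hive polytope whose boundary is given by $\xi$, $y$ and the spectrum of $nW^{-1}$.

The joint density is thus proportional to $\Delta(y)g_1(\xi)g_2(\xi,y)$. Both volumes are volumes of sections of convex sets, so all three factors are log-concave. Log-concavity is preserved by marginals and weak limits [15]. This gives the general case and the last assertion. ∎

Since $F$ is unitarily invariant, take $Q=\mathrm{diag}(q_j)$. Put
$$S=(I+HQH^\dagger)^{-1},\qquad A=H^\dagger SH,\qquad \Pi=Q^{1/2}AQ^{1/2}.$$
Then $0\preceq\Pi\preceq I$, $\mathrm{rank}\,\Pi\le m$ and $\mathrm{tr}\,\Pi=m-\mathrm{tr}\,S$. Define
$$x_j=mq_j,\qquad \omega_j=q_j+1/n,\qquad a_j=A_{jj}/m,\qquad \sigma=\Phi'(L)/m .$$
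We call $x_j$ a *level*, and we call $j$ *active* if $x_j>0$. Note that $x_ja_j=\Pi_{jj}\le1$.

Let $\mu_Q$ be the probability measure proportional to $e^{\Phi(L(Q))}d\mathrm P$, with expectation $\langle\cdot\rangle$. Let $\alpha_j$ and $v_j$ be the mean and variance of $\sigma a_j$ under $\mu_Q$. Then $\partial F/\partial x_j=m\alpha_j$. Finally, set
$$d_{ij}=\Big\langle\Big(\sigma^2+\frac{\Phi''(L)}{m^2}\Big)\frac{|A_{ij}|^2}{m}-\sigma a_ia_j\Big\rangle .$$

**Lemma 2.** *Under the hypotheses on $W$ and $\Phi$, every diagonal $Q\succeq0$ satisfies*
$$\alpha_i-\alpha_j=(x_i-x_j)\,d_{ij}, \tag{2}$$
$$\Big|\sum_j\omega_ja_j-1\Big|\le\varepsilon,\qquad \Big|\sum_j\omega_j\frac{|A_{ij}|^2}{m}-a_i\Big|\le\varepsilon a_i . \tag{3}$$
*In particular, $\sum_j\omega_j|d_{ij}|\le C\alpha_i$. If $i\ne j$ and $x_i=x_j$, the second derivative of $e^F$ in the direction $E_{ii}-E_{jj}$ equals $2m^3e^Fd_{ij}$, where $E_{ij}$ are the matrix units.*

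*Proof.* The first two derivatives of $L$ in a Hermitian direction $X$ are $\mathrm{tr}(AX)$ and $-\mathrm{tr}(AXAX)$. Average the second derivative of $e^F$ over $X=E_{ij}+E_{ji}$ and $X=\sqrt{-1}\,(E_{ij}-E_{ji})$. The result is $2m^3e^Fd_{ij}$.

If $q_i\ne q_j$, the two affected eigenvalues of $Q+\tau X$ move by $\pm\tau^2/(q_i-q_j)+O(\tau^4)$. This gives (2). If $q_i=q_j$, then $\alpha_i=\alpha_j$ by symmetry, and $Q+\tau X$ is conjugate to $Q+\tau(E_{ii}-E_{jj})$.

For (3), let $h_j$ be the columns of $H$. The matrix $\sum_j\omega_jh_jh_j^\dagger=HQH^\dagger+W/n$ lies between $(1-\varepsilon)S^{-1}$ and $(1+\varepsilon)S^{-1}$. Take its trace against $S$ and against $Sh_ih_i^\dagger S$. ∎

### B. Varying one level

Suppose that Theorem 1 fails. Then there is a sequence of instances with $\varepsilon\to0$ and maximizers $Q$ that are not on/off and have $\max_jx_j\ge1/\Gamma$. All limits below are taken along this sequence or a subsequence. Write $\mu=\mu_Q$.

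Optimality gives $\mathrm{tr}\,Q=\rho$, and $\alpha_j$ takes a common value $\lambda_m$ on the active indices. By Lemma 2, for distinct active $i,j$,
$$d_{ij}=0\ \text{ if }x_i\neq x_j,\qquad\quad -\Gamma/x_i^2\le d_{ij}\le0\ \text{ if }x_i=x_j. \tag{4}$$
Put $\beta_m=\sum_j\omega_j(\lambda_m-\alpha_j)$. Only inactive indices contribute to this sum, so Lemma 2 gives
$$|\beta_m|\le C\lambda_mx_i\qquad\text{for every active }i. \tag{5}$$

We next bound $\lambda_m$. We have $\lambda_m\rho=\langle\sigma\,\mathrm{tr}\,\Pi\rangle/m\le\Gamma$. By (3),
$$\lambda_m(1+\rho)-\beta_m\ge(1-\varepsilon)/\Gamma.$$
If $\mathrm{rank}\,Q<p$, optimality gives $\beta_m\ge0$. Otherwise some active level is at most $\rho\Gamma$, and (5) applies to it. In both cases $\lambda_m\ge c$. Since $\lambda_mx_j\le\Gamma$, the levels are bounded.

We may therefore assume that:

- $\lambda_m\to\lambda>0$, $\ \beta_m\to\beta$ and $\langle\sigma\rangle\to\theta$;
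- $\sum_j\omega_j\delta_{x_j}$ converges weakly to a measure $\pi$;
- the set of active levels converges in the Hausdorff metric to a compact set $\mathcal X$.

The measure $\pi$ is supported on $\mathcal X\cup\{0\}$, and $\pi(\{0\})\ge1$ because $n/m\to\infty$. The set $\mathcal X$ contains a positive point.

Choose an active index $i$ in each instance. Let $Q^t$ be $Q$ with the level $x_i$ replaced by $t$. Write $\mu_t$ and $\alpha_j(t)$ for the corresponding quantities, and put $v(t)=v_i(t)$ and $u(t)=\alpha_i(t)-\lambda$. Then
$$-\lambda\le u(t)\le\Gamma/t. \tag{6}$$

**Lemma 3.** *Uniformly for $t$ in compact subsets of $(0,\infty)$, $\sigma\to\theta$ in $\mu_t$-probability, and*
$$\sum_{j\ne i}\omega_j\varphi(x_j)\alpha_j(t)=\lambda\int\varphi\,d\pi-\beta\varphi(0)+o(1), \tag{7}$$
$$\int_{x_i}^tu(\tau)\,d\tau\le o(1). \tag{8}$$
*Equation (7) is uniform over $\varphi$ with bounded supremum norm and Lipschitz constant. Moreover, $v\to0$ in $L^1$ on compact subsets of $(0,\infty)$.*

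*Proof.* Call a sequence of random variables $Z$ *concentrated* if $m^{-1}\ln\mu(|Z-\langle Z\rangle|>\delta)\to-\infty$ for every $\delta>0$.

*Step 1: $\sigma$ is concentrated.* By Lemma 1, $\tau\mapsto\ln\mathrm E\,e^{\Phi(L+\tau)}$ is concave. Also $\Phi(L+\tau)-\Phi(L)\ge m\sigma\tau-\varepsilon m\tau^2/2$. Hence
$$\langle e^{m\tau(\sigma-\langle\sigma\rangle)}\rangle\le e^{\varepsilon m\tau^2/2},$$
and $\mu(|\sigma-\langle\sigma\rangle|>\delta)\le2e^{-m\delta^2/(2\varepsilon)}$.

*Step 2: $m^{-1}\mathrm{tr}\,\Pi$ is concentrated.* Put $Y=\sum_l1/y_l$. We have $y_l\ge1/2$ and $\mathrm{tr}\,S=Y+O(\varepsilon m)$. The function $\Gamma^{-1}\ln z+\tau/z-4\Gamma\tau^2$ has negative semidefinite Hessian on $z\ge1/2$, $|\tau|\le1/(8\Gamma)$. The function $\Phi(L)-mL/\Gamma$ is concave and nondecreasing in $L$. So $\Phi(L)+\tau mY-4\Gamma m^2\tau^2$ is jointly concave in $(y,\tau)$. For these $\tau$, Lemma 1 gives
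$$\langle e^{\tau m(Y-\langle Y\rangle)}\rangle\le e^{4\Gamma m^2\tau^2},$$
and the Chernoff bound applies.

*Step 3: $Z=m^{-1}\sum_j\varphi_j\Pi_{jj}$ is concentrated, uniformly over bounded $(\varphi_j)$.* By Step 2 and rescaling, assume $\sum_jq_j\varphi_j=0$ and $|\varphi_j|\le1$. For $|\tau|\le1/2$, the matrix $Q'=\mathrm{diag}(q_j(1+\tau\varphi_j))$ is feasible, and
$$L(Q')-L(Q)=\ln\det(I+\tau\,\mathrm{diag}(\varphi_j)\,\Pi)\ge m(\tau Z-\tau^2).$$
Take $\tau=\pm\delta/2$ with $\delta\le1$. Then $F(Q')\le F(Q)$ gives $\mu(\pm Z\ge\delta)\le e^{-m^2\delta^2/(4\Gamma)}$.

*Step 4: for bounded $t\ge0$ and every event $\mathcal E$,*
$$\mu_t(\mathcal E)\le e^{Cm}\mu(\mathcal E)^{1/2}. \tag{9}$$
The coordinates on which $Q^0$ is at most $2\rho/n$ span a space of dimension $n'\ge n/2$. This space contains $e_i$. For a unit vector $z$ in it, choose a unitary $U$ that acts only on this space, sends $e_i$ to $z$, and has $\mathrm{rank}(U-I)\le2$. The matrix $UQ^0U^\dagger-Q^0$ has rank at most 4 and norm at most $2\rho/n$. Hence $|L(UQ^0U^\dagger)-L(Q^0)|\le16\rho$.

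Substitute $HU$ for $H$ and average over uniform $z$. This gives
$$\int e^{|h_i|^2/8}d\mu_0\le e^{Cm}\sup_H\mathrm E_z\,e^{|Hz|^2/8}\le e^{Cm}\Big(1-\frac{\|W\|}{8n'}\Big)^{-m}\le e^{Cm}2^m .$$
The middle inequality is Jensen's inequality, comparing $z$ with a Gaussian vector of mean square norm one.

The factor $e^{\Phi(L(Q^t))-\Phi(L(Q^0))}$ lies between 1 and $(1+t|h_i|^2/m)^{\Gamma m}$. Its second moment under $\mu_0$ is therefore at most $e^{Cm}$. It follows that $\mu_t(\mathcal E)\le e^{Cm}\mu_0(\mathcal E)^{1/2}$ and, taking $t=x_i$, that $\mu_0\le e^{Cm}\mu$. This proves (9).

*Step 5: the conclusions.* By (9), the variables in Steps 1–3 are within $o(1)$ of their $\mu$-means in $\mu_t$-probability. Passing from $Q$ to $Q^t$ changes $(\Pi_{jl})_{j,l\ne i}$ by a matrix of rank at most one and norm at most one. So $m^{-1}\sum_j\varphi_j\Pi_{jj}$ changes by $O(1/m)$.

To prove (7), write $\varphi=\varphi(0)+(\varphi-\varphi(0))$. By (3), the constant part contributes $\theta\varphi(0)+o(1)$, both for $Q$ and for $Q^t$. In the other part, the summand $1/n$ of $\omega_j$ contributes $O(n^{-1}\sum_jx_j\alpha_j)=O(m/n)$. The summand $q_j$ is covered by Steps 1 and 3. Thus the left side of (7) equals its value at $Q$ up to $o(1)$. That value converges to the right side.

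To prove (8), rescale $Q^t$ by $\gamma=\rho/(\rho+(t-x_i)/m)$, which makes it feasible. During the rescaling, $L$ and $\mathrm{tr}\,\Pi$ change by $O(1)$, so (9) remains valid. The derivative of $F$ with respect to the logarithm of the scale is $m\langle\sigma\,\mathrm{tr}\,\Pi\rangle=m^2(\lambda\rho+o(1))$. Hence $F(\gamma Q^t)\le F(Q)$ gives
$$F(Q^t)-F(Q)\le m\big(\lambda(t-x_i)+o(1)\big), \tag{10}$$
which is (8).

Finally, differentiation gives $\alpha_i'(t)=m\,v(t)+O(1)$ on compact sets. Since $\alpha_i(t)$ is bounded there, $\int v=O(1/m)$. ∎

Now sum $\omega_jd_{ij}$ over $j$ at the matrix $Q^t$, use (3), and separate the term $j=i$. Locally uniformly in $t>0$, this gives
$$\sum_{j\ne i}\omega_jd_{ij}+t\big(\alpha_i(t)^2+v(t)\big)=(\theta-1)\alpha_i(t)+o(1). \tag{11}$$
Define
$$R(t)=(\theta-1)\lambda-\lambda^2t-\frac\beta t,\qquad B(t)=\int\frac{d\pi(x)}{t-x}+2\lambda t+1-\theta .$$
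For $t>0$ outside $\mathcal X$, apply (2), and then (7) with a Lipschitz $\varphi$ equal to $1/(t-x)$ near $\mathcal X\cup\{0\}$. Equation (11) becomes
$$t\,u(t)^2+B(t)\,u(t)+t\,v(t)=R(t)+o(1). \tag{12}$$

### C. There is only one limiting level

We use three facts.

**(a)** *If $x\in\mathcal X$ and $x>0$, then $-\Gamma x^{-2}\pi(\{x\})\le R(x)\le0$.*

Choose $i$ with $x_i\to x$. For small $\delta$ of either sign, $L(Q^{x_i+\delta})-L(Q)=\ln(1+\delta a_i)$, and $a_i$ is bounded. So (10) gives
$$\langle e^{m\delta(\sigma a_i-\lambda)}\rangle\le e^{m(C\delta^2+o(1))}.$$
Thus $\sigma a_i\to\lambda$ in $\mu$-probability, and $v(x_i)\to0$. Take $t=x_i$ in (11). The inactive indices contribute $\beta_m/x_i$, and active indices at other levels contribute zero. Hence
$$\sum_{j\ne i:\ x_j=x_i}\omega_jd_{ij}\to R(x). \tag{13}$$
Fact (a) now follows from (4).

**(b)** *If $t>0$, $t\notin\mathcal X$ and $R(t)<0$, then $B(t)\ne0$ and $\limsup B(t)u(t)<0$.*

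This is immediate from (12).

**(c)** *Suppose $x_i\to x$, and let $z>0$ with $z\ne x$. Then $\liminf\,(z-x)u(t)>0$ cannot hold for almost every $t$ between $x$ and $z$.*

Otherwise Fatou's lemma, which applies by (6), contradicts (8).

For each choice of $i$ we pass to a subsequence on which $v(t)\to0$ almost everywhere. Then
$$u(t)\big(B(t)+tu(t)\big)\to R(t)\qquad\text{for almost every }t\notin\mathcal X. \tag{14}$$

By (a), the points of $\mathcal X$ in the open set $\{t>0:R(t)<0\}$ are atoms of $\pi$, and they do not accumulate in that set. Between two consecutive atoms, $B$ runs continuously from $+\infty$ to $-\infty$, so it has a zero. By (b), each component of $\{R<0\}$ therefore contains at most one point of $\mathcal X$. A component with left endpoint 0 contains none, since 0 is also an atom.

Because $\mathcal X$ contains a positive point, $R$ is not negative on all of $(0,\infty)$. The strictly concave quadratic $tR(t)$ thus has real roots $x'\le x''$ with $x''>0$. Using (a) again,
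$$\mathcal X\subset\{0,\,x',\,x'',\,x_*\}\qquad\text{for some }x_*>x''.$$
We exclude the first three points. In each case, choose $i$ so that $x_i$ tends to the point in question.

*The point $0$.* If $0\in\mathcal X$, then $\beta=0$ by (5). So $x'=0$ and $R>0$ on $(0,x'')$. As $t\downarrow0$, we have $B(t)+tu(t)\ge B(t)-\lambda t\to+\infty$. By (14), $\liminf u(t)>0$ for almost every small $t$. This contradicts (c).

*The point $x'$, if $x'>0$.* On $(0,x')$ we have $R<0$. There $B$ has no zero and starts from $+\infty$, so $B>0$. By (b), $\limsup u<0$ on this interval. This contradicts (c) with $z=x'/2$.

*The point $x''$, if $x''>x'$.* Suppose first that $x''$ is an atom of $\pi$. Then $B(t)\to-\infty$ as $t\uparrow x''$, while $R(t)>0$ and $tu(t)\le\Gamma$. By (14), $\limsup u<0$ almost everywhere just to the left of $x''$. This contradicts (c).

Suppose instead that $x''$ is not an atom. Since $0\notin\mathcal X$, we have $\pi((0,\infty))\ge\rho$, so $x_*$ is an atom. On $(x'',x_*)$ we have $R<0$, and $B$ has no zero and tends to $-\infty$ at $x_*$. So $B<0$, and (b) gives $\liminf u>0$ there. This again contradicts (c).

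We conclude that $\mathcal X=\{x_*\}$ and $R(x_*)<0$.

### D. The active levels are exactly equal

By (13) and (4), each value taken by the active levels has multiplicity at least $cm$. Since $Q$ is not on/off, there are at least two such values. Let $I_1,I_2$ be the index sets of two of them. For $l=1,2$, let $\Xi_l$ be the average of $m|\Pi_{ij}|^2$ over $i\in I_1$, $j\in I_l$, $i\ne j$. These variables are bounded, because $\sum_{i,j}|\Pi_{ij}|^2\le m$.

We have $\sigma\to\theta$, and $\sigma a_j\to\lambda$ in probability for every choice of active $j$. So the corresponding average of $d_{ij}$ is
$$\theta^2x_*^{-2}\langle\Xi_l\rangle-\lambda^2/\theta+o(1).$$
This average is zero for $l=2$ by (4). It is at most $-c$ for $l=1$ by (13). Therefore
$$\liminf\,\langle\Xi_2-\Xi_1\rangle>0. \tag{15}$$

Let $\bar Q$ be the on/off covariance with the same range as $Q$, and let $k\ge cm$ be its rank. All active levels tend to $x_*$. Hence $|L(Q)-L(\bar Q)|=o(m)$ uniformly, and so $\mu\le e^{o(m^2)}\mu_{\bar Q}$. The formula $\Pi=I-(I+Q^{1/2}H^\dagger HQ^{1/2})^{-1}$ shows that the matrix $\bar\Pi$ belonging to $\bar Q$ satisfies $\|\Pi-\bar\Pi\|=o(1)$ uniformly.

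Under $\mu_{\bar Q}$, the active block of $\bar\Pi$ is, given its spectrum, a Haar conjugate of a diagonal matrix. Computed from $\bar\Pi$, the difference $\Xi_2-\Xi_1$ has conditional mean zero by permutation symmetry. It is $O(m^{-1/2})$-Lipschitz in the conjugating unitary, in the Frobenius norm.

An $\ell$-Lipschitz function on $U(k)$ deviates from its mean by more than $\delta$ with probability at most $2e^{-ck\delta^2/\ell^2}$ [16]. Here that probability is at most $2e^{-c\delta^2m^2}$. Thus $\Xi_2-\Xi_1\to0$ in $\mu$-probability, which contradicts (15). Theorem 1 is proved. ∎

## III. Quantization Bounds

This section turns Theorem 1 into bounds on codebooks, still conditionally on $W$. The role played in [1] by the volume of a metric ball is played here by
$$T_Q(r)=\mathrm P(L(Q)\ge r).$$
By Lemma 1, $T_Q$ is log-concave, and $T_Q(0)=1$. Put
$$r_Q=\sup\{r:T_Q(r)\ge1/K\},\qquad r_*=\max_{1\le k\le n}r_{Q_k}.$$

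A *random codebook of rank $k$* consists of $K$ independent on/off covariances whose ranges are uniform on $\mathcal G_{n,k}(\mathbb C)$. In a *random codebook of rank at most $\bar k$*, each codeword first draws its own rank uniformly from the integers in $[1,\bar k]$. Rates of random codebooks are averaged over the ensemble.

**Theorem 2.** *Fix $\rho>0$ and $0<b_0\le b_1$. There are positive constants $\varepsilon,D,D_1$ such that the following hold whenever $(m,n,W)$ is $\varepsilon$-regular and $b_0\le m^{-2}\ln K\le b_1$.*

1. *Every codebook in (1) has $\mathrm E\max_iL(Q^{(i)})\le r_*+D$.*
2. *The random codebook of rank $k$ has rate at least $r_{Q_k}-2$.*
3. *The maximum $r_*$ is at most $D_1m$ and is attained at some $k\le D_1m$. The random codebook of rank at most $D_1m$ has rate at least $r_*-2$.*

The proof needs the first order behavior of $r_{Q_k}$. For $\kappa>0$, consider measures $\nu$ on $[0,\infty)$ of mass $\min(1,\kappa)$. Define
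$$J_\kappa(\nu)=\int\big(x-|\kappa-1|\ln x\big)d\nu(x)-\iint\ln|x-z|\,d\nu(x)\,d\nu(z)-e_\kappa,$$
where the constant $e_\kappa$ makes the minimum zero. Put
$$\bar r(\kappa,b)=\sup\Big\{\int\ln\Big(1+\frac{\rho x}{\kappa}\Big)d\nu(x):\ J_\kappa(\nu)\le b\Big\}. \tag{16}$$
This is the equal power variational problem studied in [10]. Its value is finite, since $J_\kappa(\nu)\ge\frac12\int x\,d\nu-C$.

We use the following theorem of Hiai and Petz [17]. Let $G_1$ be an $m\times k$ standard complex Gaussian matrix, with $k/m\to\kappa$. Let $\hat\nu$ put mass $1/m$ on each nonzero eigenvalue of $G_1G_1^\dagger/m$. Then $\hat\nu$ satisfies a large deviation principle in the weak topology, with speed $m^2$ and good convex rate function $J_\kappa$. The minimizer is the Marchenko–Pastur measure.

**Lemma 4.** *Consider $\varepsilon$-regular instances with $\varepsilon\to0$ and $m^{-2}\ln K\to b\in[0,\infty)$.*

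1. *If $k/m\to\kappa\in(0,\infty)$, then $\limsup r_{Q_k}/m\le\bar r(\kappa,b)$. For $b>0$, $r_{Q_k}/m\to\bar r(\kappa,b)$.*
2. *If $k/m\to0$, then $r_{Q_k}/m\to0$.*
3. *If $\mathrm{tr}\,Q\le\rho$ and $m\|Q\|\to0$, then $\limsup r_Q/m\le\ln(1+\rho)$.*

*In addition, $\bar r(\kappa,b)\to\infty$ as $b\to\infty$. The supremum $\sup_\kappa\bar r(\kappa,b)$ equals $\ln(1+\rho)$ for $b=0$ and exceeds it for $b>0$.*

*Proof.* Write $V=(GG^\dagger)^{-1/2}G$, where $G=(G_1,G_2)$ is an $m\times n$ Gaussian matrix. Then $V$ is independent of $GG^\dagger$. Let $\ell(\nu)$ denote the integral in (16), and let $\delta>0$ be small.

The event $GG^\dagger\succeq(1-\delta)nI$ is independent of $V$, and its probability tends to one. On it, $L(Q_k)/m\le\ell(\hat\nu)+O(\delta)$. If $r>\bar r(\kappa,b)$, then the infimum of $J_\kappa$ on the compact set $\{\ell\ge r,\ \int x\,d\nu\le M\}$ exceeds $b$. For large $M$, the event $\int x\,d\hat\nu>M$ has probability at most $e^{-(b+1)m^2}$. This gives the upper bound in part 1.

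The event $G_2G_2^\dagger\preceq(1+\delta)nI$ is independent of $G_1$, and its probability tends to one. On it, $GG^\dagger\preceq G_1G_1^\dagger+(1+\delta)nI$. So for each fixed $M$, eventually
$$L(Q_k)/m\ge\int\ln\big(1+\rho\min(x,M)/\kappa\big)\,d\hat\nu-O(\delta).$$
If $b>0$ and $r<\bar r(\kappa,b)$, convexity gives a measure $\nu$ with $J_\kappa(\nu)<b$ and $\ell(\nu)>r$. For large $M$, the truncated integral exceeds $r$ on a neighborhood of $\nu$. The large deviation lower bound completes part 1.

Since $\mathrm E[\mathrm{tr}\,GQG^\dagger\mid V]=n\,\mathrm{tr}\,VQV^\dagger$, Jensen's inequality gives
$$\mathrm E\,e^{\tau n\,\mathrm{tr}\,VQV^\dagger}\le\prod_j(1-\tau q_j)^{-m}\qquad(0\le\tau<1/\|Q\|).$$
For part 2, take $\tau=k/(2\rho)$. Outside an event of probability less than $1/K$, we get $\mathrm{tr}\,HQ_kH^\dagger\le Cm^2/k$. Then $L(Q_k)\le k\ln(1+Cm^2/k^2)=o(m)$. For part 3, take $\tau$ to be an arbitrarily large multiple of $m$, and use $L(Q)\le m\ln(1+\mathrm{tr}(HQH^\dagger)/m)$.

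For the last assertions, dilate the Marchenko–Pastur measure by a factor $g\ge1$. The result has $J_\kappa=\kappa(g-1-\ln g)$, and $\ell\to\infty$ as $g\to\infty$. For $\kappa\ge1$, the variable $x/\kappa$ has mean 1 and variance $1/\kappa$ before the dilation. Taking $g=1+\sqrt{2b/\kappa}$ gives
$$\bar r(\kappa,b)\ge\ln(1+\rho g)-\rho^2g^2/(2\kappa).$$
This tends to $\ln(1+\rho)$ as $\kappa\to\infty$, and for $b>0$ it does so from above. Finally, $\bar r(\kappa,0)\le\ln(1+\rho)$ by Jensen's inequality. ∎

*Proof of Theorem 2.* By Lemma 4 and a subsequence argument, we can choose $\gamma>0$, then $D_1$, and then $D_2$, so that for all small $\varepsilon$:

- (i) $m(\ln(1+\rho)+2\gamma)\le r_*\le D_1m$.
- (ii) $r_Q\le r_*-\gamma m$ if $Q=Q_k$ with $k<m/D_1$, or if $\mathrm{tr}\,Q\le\rho$ and $\|Q\|<\rho/(D_1m)$.
- (iii) $T_{Q_k}((D_1+1)m)\ge e^{-D_2m^2}$ if $m/D_1\le k\le D_1m$.

Every $Q_k$ is covered by (ii) or (iii). Put $\Gamma=\max(1,\ 2D_1/b_0,\ b_1/\gamma,\ D_2,\ D_1/\rho)$. We claim that every $Q$ covered by (ii) or (iii) satisfies, for $z>0$,
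$$T_Q(r_*+z)\le K^{-1}e^{-2mz/\Gamma},\qquad T_Q(r_*-z)\le K^{-1}e^{\Gamma mz}. \tag{17}$$

For the first bound, note that $T_Q(0)=1$ and $T_Q<1/K$ beyond $r_*$. Log-concavity gives $T_Q(r_*+z)\le K^{-1-z/r_*}$, and (i) applies.

For the second bound in case (ii), use $T_Q(r_*-z)<1/K$ when $z<\gamma m$, and $T_Q\le1$ otherwise. In case (iii), the concave function $\ln T_Q$ falls by at most $D_2m^2$ on $[r_*,r_*+m]$. It is therefore continuous at $r_*$, and its slope to the left of $r_*$ is at least $-D_2m$. This proves (17).

Decrease $\varepsilon$ so that Theorem 1 applies with this $\Gamma$ and $p=n$. Choose $\Phi$ as in that theorem, with $\Phi(r_*)=0$, slope $\Gamma m$ on $(-\infty,r_*]$, and slope $m/\Gamma$ on $[r_*+2\Gamma/\varepsilon,\infty)$. By Theorem 1, a maximizer of $F$ is covered by (ii) or (iii), up to conjugation. For that maximizer, (17) gives
$$e^{F(Q)}=e^{\Phi(0)}+\int_0^\infty\Phi'(r)e^{\Phi(r)}T_Q(r)\,dr\le K^{-1}e^{Cm}.$$
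This bound on $e^F$ then holds for every $Q\succeq0$ of trace at most $\rho$. Markov's inequality gives $T_Q(r_*+z)\le K^{-1}e^{Cm-mz/\Gamma}$. Sum over the $K$ codewords and integrate over $z\ge C\Gamma$ to obtain part 1.

For parts 2 and 3 we may assume $r_{Q_k}\ge2$. Log-concavity gives
$$T_{Q_k}(r_{Q_k}-1)\ge K^{-1+1/r_{Q_k}}\ge K^{-1}e^{b_0m/D_1}.$$
So in the rank $k$ ensemble, all $K$ codewords fall below $r_{Q_k}-1$ with probability at most $\exp(-e^{b_0m/D_1})$. By (ii), $r_*$ is attained at some $k\le D_1m$. Drawing the rank at random therefore reduces the success probability of each codeword by a factor of at most $D_1m$. Both failure probabilities are $o(1/m)$, while $r_*\le D_1m$. ∎

## IV. Application to the Capacity of MIMO Systems with Finite Rate Feedback

We now average over the Rayleigh channel $H$. Let $\mathcal I_k$ and $\mathcal I_{\le\bar k}$ be the rates of the random codebooks of rank $k$ and of rank at most $\bar k$. Both are at most $\mathcal C$. As in (1), the receiver selects the codeword with the largest $L$. The case of a common rank $k$ is the power on/off model of [1].

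**Theorem 3.** *Fix $\rho>0$ and $0<b_0\le b_1$. There are constants $N_0,D_0,D_1$ such that, for all $m\ge1$, $n\ge N_0m$ and $b_0\le m^{-2}\ln K\le b_1$,*
$$\mathcal C\le\mathcal I_{\le D_1m}+D_0,\qquad\quad \mathcal C\le\max_k\mathcal I_k+D_0+\sqrt{\rho\ln m}.$$

*Proof.* Take $\varepsilon$ and $D_1$ from Theorem 2. If $m<1/\varepsilon$, then $\mathcal C\le Km\rho$ is bounded, and there is nothing to prove.

Otherwise, take $N_0$ large. The event $\mathcal R$ that $(m,n,W)$ is $\varepsilon$-regular then fails with probability at most $2e^{-cn}$ [18]. Every $L(Q)$ is at most $\rho\|H\|_F^2$. By the Cauchy–Schwarz inequality, the complement of $\mathcal R$ contributes $O(1)$ to every rate considered here. Theorem 2 gives
$$\mathrm E[r_*1_{\mathcal R}]-2\le\mathcal I_{\le D_1m}\le\mathcal C\le\mathrm E[r_*1_{\mathcal R}]+O(1), \tag{18}$$
and also $\mathrm E\,r_{Q_k}\le\mathcal I_k+O(1)$. The first claim follows from (18).

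The gradient of $\ln\det(I+XX^\dagger)$ in $X$ has operator norm at most one. So $L(Q)$ is $\sqrt\rho$-Lipschitz in $H$, in the Frobenius norm. The same is true of $r_{Q_k}$, which is a quantile of $L(UQ_kU^\dagger)$ over Haar $U$. Gaussian concentration gives
$$\mathrm E\max_{k\le D_1m}r_{Q_k}\le\max_k\mathrm E\,r_{Q_k}+\sqrt{\rho\ln(D_1m)}.$$
The second claim follows. ∎

The next theorem covers all feedback rates, with accuracy $o(m)$.

**Theorem 4.** *Fix $\rho>0$. Let $m\to\infty$, $n/m\to\infty$ and $m^{-2}\ln K\to b\in[0,\infty]$. Then $\mathcal C=\max_k\mathcal I_k+o(m)$, and*
$$\frac{\mathcal C}{m}=\begin{cases}\displaystyle\sup_{\kappa>0}\bar r(\kappa,b)+o(1)&\text{if }b<\infty,\\[2mm] \ln(\rho\,\eta\,n/m)+o(1)&\text{if }b=\infty,\end{cases}\qquad\text{where }\eta=1-K^{-1/(mn)} .$$

The second expression has the form of the rate approximation in [1] with $m$ on-beams, with $\eta$ as the power efficiency factor.

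*Proof.* *Case $0<b<\infty$.* We have $\|W/n-I\|\to0$ in probability. By Lemma 4, $r_*/m\to\sup_\kappa\bar r(\kappa,b)$ in probability, and $r_*/m$ is bounded on $\mathcal R$. Apply (18) and Theorem 3.

*Case $b=0$.* The capacity is nondecreasing in $K$. By the previous case and a diagonal argument, we can increase $K$ so that $m^{-2}\ln K$ still tends to zero and $(\mathcal C-r_*)/m\to0$ in probability. Lemma 4 then gives $\limsup\mathcal C/m\le\ln(1+\rho)$. The choice $k=n$ attains this value.

*Case $b=\infty$.* Here $\eta n/m\to\infty$. Fix $\delta\in(0,1)$, and let $P$ be a projection of rank $m$. The matrix $X=VPV^\dagger$ has the matrix beta density, proportional to $\det(I-X)^{n-2m}$ on $0\prec X\prec I$. Scaling $I-X$ gives
$$\mathrm P(X\succeq zI)=(1-z)^{m(n-m)}.$$
Take $z=1-K^{-(1-\delta)/(mn)}\ge(1-\delta)\eta$. With probability at least $1-e^{-K^\delta}$, independently of $W$, some random codeword of rank $m$ has $X\succeq zI$. Its rate is at least $\ln\det W+m\ln(\rho z/m)$. Since $\mathrm E\ln\det W=m\ln n-o(m)$ and $\eta n/m\le\ln K$, we obtain
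$$\mathcal I_m\ge m\ln\big((1-\delta)\rho\eta n/m\big)-o(m).$$

For the converse, take any codeword and add $\delta/m$ to its $m$ largest eigenvalues. This does not decrease $L$. Call the new eigenvalues $q_j$. By continuity, there is $\bar q\ge\delta/m$ with $\sum_j\min(q_j/\bar q,1)=m$. In the eigenbasis of the codeword, put
$$P'=\mathrm{diag}\big(\min(q_j/\bar q,1)\big),\qquad \Lambda=\mathrm{diag}\big(\max(q_j/\bar q,1)\big).$$
The quantity $\bar q^{\,m}\det\Lambda$ is a product of $m$ numbers whose sum is at most $\rho+\delta$. Using $\Lambda\succeq I$ and the arithmetic-geometric mean inequality, we get
$$L\le\ln\det\Lambda+\ln\det(I+\bar qHP'H^\dagger)\le m\ln\Big[(\rho+\delta)\Big(\frac1\delta+\frac{\|W\|}{m}\cdot\frac{\mathrm{tr}\,VP'V^\dagger}{m}\Big)\Big]. \tag{19}$$

Put $s=(1-\delta)(n-2m)$. The determinant $\det(I-X)$ is distributed as a product of independent $\mathrm{Beta}(n-m-j+1,\,m)$ variables, $1\le j\le m$. Hence $\mathrm E\det(I-X)^{-s}\le\delta^{-m^2}$. The matrix $P'$ is a convex combination of rank $m$ projections, and $\det(I-VP'V^\dagger)^{-s}$ is convex in $P'$. So the same bound holds for $P'$.

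Let $Z$ be the largest value of $m^{-1}\mathrm{tr}\,VP'V^\dagger$ over the $K$ codewords. The inequalities of Jensen and of the arithmetic and geometric means give
$$(1-\mathrm EZ)^{-ms}\le\mathrm E(1-Z)^{-ms}\le K\delta^{-m^2}.$$
Since $b=\infty$, this yields $\mathrm EZ\le(1+o(1))\,\eta/(1-\delta)$. The variable $Z$ is independent of $W$, and $\mathrm E\|W\|=(1+o(1))n$. Take expectations in (19), use the concavity of the logarithm, and let $\delta\to0$. ∎

## V. Conclusion

This paper compares Grassmannian codebooks with arbitrary covariance codebooks, under a power constraint on each codeword. For fixed SNR, feedback of order $m^2$ bits and a sufficiently large ratio $n/m$, quantizing the power levels gains at most a constant over random subspaces of varying dimension. As $m$ and $n/m$ tend to infinity, a single rank achieves the capacity up to $o(m)$ at every feedback rate.

The threshold on $n/m$ comes from a compactness argument. Finding its value, and finding the optimal codebooks for nearly square channels, remain open.

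## References

[1] W. Dai, Y. Liu and B. Rider, "Quantization bounds on Grassmann manifolds of arbitrary dimensions and MIMO communications with feedback," *IEEE Globecom*, 2005. arXiv:0705.2272.

[2] W. Dai, Y. Liu and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," *IEEE Trans. Inf. Theory*, vol. 54, 2008. arXiv:cs/0603039.

[3] V. Lau, Y. Liu and T.-A. Chen, "On the design of MIMO block-fading channels with feedback-link capacity constraint," *IEEE Trans. Commun.*, vol. 52, 2004.

[4] W. Dai, Y. Liu, V. K. N. Lau and B. Rider, "On the information rate of MIMO systems with finite rate channel state feedback using beamforming and power on/off strategy," arXiv:cs/0603040.

[5] D. J. Love, R. W. Heath and T. Strohmer, "Grassmannian beamforming for multiple-input multiple-output wireless systems," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[6] W. Santipach and M. L. Honig, "Capacity of a multiple-antenna fading channel with a quantized precoding matrix," *IEEE Trans. Inf. Theory*, vol. 55, 2009. arXiv:0704.0217.

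[7] E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, 1999.

[8] E. Abbe, S.-L. Huang and E. Telatar, "Proof of the outage probability conjecture for MISO channels," arXiv:1103.5478.

[9] G. Li, J. Yan and Y. Gu, "On the outage probability conjecture for MIMO channels," arXiv:1711.01782.

[10] P. Kazakopoulos, P. Mertikopoulos, A. L. Moustakas and G. Caire, "Living at the edge: A large deviations approach to the outage MIMO capacity," arXiv:0907.5024.

[11] R. J. Muirhead, "Systems of partial differential equations for hypergeometric functions of matrix argument," *Ann. Math. Statist.*, vol. 41, 1970.

[12] Yu. Baryshnikov, "GUEs and queues," *Probab. Theory Related Fields*, vol. 119, 2001.

[13] A. Knutson and T. Tao, "Honeycombs and sums of Hermitian matrices," *Notices Amer. Math. Soc.*, vol. 48, 2001.

[14] H. Narayanan and S. Sheffield, "Large deviations for random hives and the spectrum of the sum of two random matrices," arXiv:2111.00421.

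[15] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973; C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[16] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] F. Hiai and D. Petz, "Eigenvalue density of the Wishart matrix and large deviations," *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, vol. 1, 1998.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
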